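# When local marginal structures determine a graphical model

Claude

*Autonomous unpublished manuscript*

**Summary**

A collection of marginal model structures can usually be combined in many ways. We ask when the marginal structures on the balls of radius $R$ of a connected graph $G$ can be combined in only one way, with no restriction on the competing graph. For $R\ge2$, every competitor has a covering graph of which $G$ is a Markovian subgraph. From this we prove that the combination is unique if $G$ has no chordless cycle longer than $4R$, and that $R=1$ suffices if $G$ is decomposable. Both thresholds are exact. Competitors exist for every radius: an eight-neighbor lattice model can share all its local marginal structures with a four-neighbor model that has none of its edges. One variable common to all the marginals excludes every competitor. A connected model with $n$ variables and maximum degree $\Delta$ is determined by $\lceil4\Delta n/r\rceil$ marginals of size at most $r$, for any $r\ge2\Delta$. For $r\le n/10$ this is optimal up to an absolute constant.

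*Key words and phrases.* Combined model structure, covering graph, decomposable graph, identifiability, Markovian subgraph.

## 1 Introduction

Kim (2004) studied how the structures of several marginal models can be assembled into a structure for all the variables. The structure of the marginal on a set $A$ is the Markovian subgraph $G_A$ of the joint graph $G$. A combined model structure (CMS) is any graph that has the given Markovian subgraphs. Most of Kim's examples have several CMSs. We ask which marginals leave only one. The natural candidates are the local marginals, each consisting of a variable and the variables near it in $G$.

Consider the chain $[12][23]\cdots[89]$, where the brackets list the cliques, and its seven marginals on three consecutive variables. Of the 36 pairs of variables, 21 never occur together. Nevertheless the chain is the only CMS.

Now close the chain into a cycle by adding $[19]$, and take the nine marginals on five cyclically consecutive variables. Each marginal structure is a 5-cycle, and every pair of variables occurs in one of them. Yet

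$$[16][62][27][73][38][84][49][95][51] \tag{1}$$

is a second CMS, and it has no edge in common with the true model. A traveller who visits $1,2,\dots,9,1$ along (1) goes round it twice, and no five consecutive variables reveal this.

We prove three results about this phenomenon. Throughout, $G$ is connected and the competing graph is arbitrary.

1. **Every failure of uniqueness is a winding.** If $H\ne G$ has the same marginal structures as $G$ on the balls of $G$ of radius $R\ge2$, then $G$ is a Markovian subgraph of a connected covering of $H$ with at least two sheets (Theorem 3.2).
2. **Winding needs a long chordless cycle.** The balls of radius $R\ge2$ determine $G$ if it has no chordless cycle longer than $4R$, and they determine no longer cycle. For $R=1$ the corresponding condition is decomposability (Theorem 4.3).
3. **One shared variable prevents winding.** This gives determining collections of optimal order for graphs of given maximum degree (Theorems 5.1 and 5.2).

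Theorem 4.8 of Kim (2004) asserts a different kind of uniqueness, namely that just one edge-maximal CMS contains a decomposable true graph. Even this needs a condition on the marginals. The star $[12][23][24]$, observed on $\{1,2,3\}$ and $\{2,4\}$, lies in both of the maximal CMSs $[124][23]$ and $[12][234]$. We use only the definitions of that paper and the elementary Lemma 2.1 below.

The closest recent work is Keret, Taeb and Shojaie (2026). They treat the CMSs as an equivalence class, explore it by integer programming, and show by an example that an edge may be identifiable although its ends are never observed together. For normal distributions, Vinci, Dasarathy and Allen (2019) recover the graph when all its edges are assumed to join jointly observed variables. Otherwise they obtain a superset of the unobserved edges. Recovery from low-order independences [Castelo and Roverato (2006); Malouche (2007); Korhonen, Fomin and Parviainen (2024)] needs no candidate graph, but it draws on all marginals of a given size. As far as we know, uniqueness from local marginals has not been studied for general graphs.

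Two analogies should be credited. A binary phylogenetic tree is determined by a linear number of quartets [Steel (1992)], and by its short quartets [Erdős et al. (1999)]. Coverings are the usual tool for studying graphs with isomorphic balls [Benjamini and Ellis (2016); de la Salle and Tessera (2019)]. In our problem the nodes are labelled and the two graphs have the same node set, so the covering must be constructed differently.

Section 2 fixes notation, and Section 3 constructs the covering. Section 4 proves the thresholds, and Section 5 treats marginals with a common variable. Section 6 illustrates the results with lattice models, and Section 7 interprets them for distributions. Terminology and one longer proof are in the appendices.

## 2 Preliminaries

Let $G=(V,E)$ be a connected graph with $n\ge2$ nodes. The distance $d$, the neighbor set $ne(v)$ and the ball $B_R(v)=\{u: d(u,v)\le R\}$ always refer to $G$. Other terms are defined in Appendix A.

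For any graph $H$ and any set $A$ of its nodes, the *Markovian subgraph* $H_A$ has node set $A$. Two nodes are adjacent in $H_A$ if $H$ has a path between them with no interior node in $A$. Equivalently, one takes the induced subgraph on $A$ and completes the boundary of every component of $H-A$.

Let $\mathcal V$ be a collection of sets with union $V$. A graph $H$ on $V$ is a *CMS* of the graphs $G_A$, $A\in\mathcal V$, if $H_A=G_A$ for all $A\in\mathcal V$. We say that $\mathcal V$ *determines* $G$ if $G$ is the only CMS. We call $G$ *$R$-determined* if $\{B_R(v):v\in V\}$ determines it.

The sets in $\mathcal V$ need not be balls of the competitor $H$. Connectedness of $G$ is necessary, since an edge added between two components would change no marginal structure on a ball.

The following facts are standard; compare Lemma 4.2 of Kim (2004).

**Lemma 2.1.** *Let $u,v\in A$ and $S\subseteq A\setminus\{u,v\}$. Then $S$ separates $u$ from $v$ in $H_A$ if and only if it does so in $H$. Consequently $(H_A)_{A'}=H_{A'}$ for $A'\subseteq A$.*

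**Proof:** The visits to $A$ of a path from $u$ to $v$ in $H$ form a path in $H_A$. Conversely, a path in $H_A$ expands to a walk in $H$ that uses no further node of $A$. For the last assertion take $S=A'\setminus\{u,v\}$. □

In particular, a determining collection remains determining when its sets are enlarged.

To compare a graph $H$ on $V$ with $G$, let

$$C_v=\text{the component of } H-ne(v) \text{ that contains } v.$$

Thus we delete the $G$-neighbors of $v$ and look at what $v$ can still reach in $H$. We always have $bd_H(C_v)\subseteq ne(v)$.

**Lemma 2.2.** *If $B_1(v)\subseteq A$ and $H_A=G_A$, then $C_v\cap A=\{v\}$ and $bd_H(C_v)=ne(v)$.*

**Proof:** The set $ne(v)$ separates $v$ from $A\setminus B_1(v)$ in $G$, and hence in $H$ by Lemma 2.1. If $w\in ne(v)$, then $vw$ is an edge of $H_A$. So $H$ has a path from $v$ to $w$ whose interior avoids $A$, and this interior lies in $C_v$. □

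**Definition 2.3.** *We say that $H$ agrees with $G$ to order $t$ if, for every $v\in V$,*

$$C_v\cap B_t(v)=\{v\}, \tag{2}$$

$$bd_H(C_v)=ne(v). \tag{3}$$

Under (3), a node $v$ with $C_v=\{v\}$ has the same neighbors in $H$ as in $G$.

**Lemma 2.4.** *Let $H$ be a CMS for the balls of radius $R$. Then $H$ agrees with $G$ to order $2R-1$. If $R=1$ and $G$ is decomposable, then $H$ agrees with $G$ to order $2$.*

**Proof:** Lemma 2.2 gives (3). Suppose that $1\le d(v,z)\le2R-1$. Some node $u$ on a shortest path from $v$ to $z$ has $d(u,v)\le R-1$ and $d(u,z)\le R$. Then $B_R(u)$ contains $B_1(v)\cup\{z\}$, so $z\notin C_v$ by Lemma 2.2.

Now let $R=1$, let $G$ be decomposable, and let $d(v,z)=2$. Choose a minimal set $S\subseteq ne(v)$ separating $v$ from $z$ in $G$. It contains a common neighbor $s$ of $v$ and $z$. It is complete, as is every minimal separator of a decomposable graph [Dirac (1961)]. Hence $S\cup\{v,z\}\subseteq B_1(s)$. By Lemma 2.1, $S$ separates $v$ from $z$ in $H$, and so $z\notin C_v$. □

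## 3 Combined model structures and covering graphs

A *pocket of $v$* is a component of the subgraph of $H$ induced on $C_v\setminus\{v\}$. A *pocket* is a subset of $V$ that is a pocket of some node. In example (1), the set $\{6\}$ is a pocket of both 1 and 2. The next lemma shows that a pocket is always attached to a distant complete set of $G$.

**Lemma 3.1.** *Suppose that $H$ agrees with $G$ to order $t\ge2$. Let $D$ be a pocket and $Q=bd_H(D)$. Then $D$ is a pocket of $w$ if and only if $w\in Q$. The set $Q$ is nonempty and complete in $G$, and $d(x,w)>t$ for all $x\in D$ and $w\in Q$.*

**Proof:** If $D$ is a pocket of $v$, the definitions give

$$v\in Q\subseteq B_1(v). \tag{4}$$

Let $w\in Q$. Since $B_1(w)\subseteq B_2(v)$, condition (2) at $v$ shows that $D$ avoids $B_1(w)$. The set $D$ is connected in $H$ and has $w$ in its boundary, so $D\subseteq C_w\setminus\{w\}$.

Since $Q\subseteq B_2(w)$, condition (2) at $w$ shows that $Q$ avoids $C_w\setminus\{w\}$. Thus $D$ is a whole component of that set, that is, a pocket of $w$. Applying (4) and (2) at each $w\in Q$ gives the remaining assertions. □

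**Theorem 3.2.** *Let $t\ge2$. A graph $H$ on $V$ agrees with $G$ to order $t$ if and only if there are a connected graph $\tilde H$, whose node set contains $V$, and a covering map $\pi:\tilde H\to H$ such that*

*(i) $\pi(v)=v$ for $v\in V$, and $\tilde H_V=G$;*

*(ii) $d(\pi(x),w)>t$ whenever $K$ is a component of $\tilde H-V$, $x\in K$ and $w\in bd_{\tilde H}(K)$.*

*When these conditions hold, every node lies in the same number of pockets, and this number is zero if and only if $H=G$.*

**Proof:** Suppose that $H$ agrees with $G$ to order $t$. The nodes of $\tilde H$ are the nodes of $V$ and the pairs $(x,D)$, where $D$ is a pocket and $x\in D$. Put $\pi(v)=v$ and $\pi(x,D)=x$. There are three kinds of edges:

- (a) $u$ is joined to $v$ if $uv$ is an edge of both $G$ and $H$;
- (b) $(x,D)$ is joined to $(y,D)$ if $xy$ is an edge of $H$;
- (c) $(x,D)$ is joined to $w\in bd_H(D)$ if $xw$ is an edge of $H$.

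We check that $\pi$ is a covering map. Consider first a node $(x,D)$. Each $H$-neighbor of $x$ lies in exactly one of $D$ and $bd_H(D)$, so it has exactly one lift adjacent to $(x,D)$.

Next consider $v\in V$ and an $H$-neighbor $y$ of $v$. By Lemma 3.1, the edges of kind (c) at $v$ come precisely from the pockets of $v$. If $y\in ne(v)$, then $y$ lies in none of these pockets, and $vy$ lifts by (a). Otherwise $y$ lies in exactly one of them, and $vy$ lifts by (c). In both cases the lift is unique.

The components of $\tilde H-V$ are the sets $D\times\{D\}$, with boundaries $bd_H(D)$. Lemma 3.1 therefore gives (ii), and shows that every edge of $\tilde H_V$ is an edge of $G$. By (3), each edge $vw$ of $G$ either belongs to $H$ or has both ends in the boundary of a pocket of $v$. Hence $\tilde H_V=G$.

Since $G$ is connected and pockets have nonempty boundaries, $\tilde H$ is connected, and so is its image $H$. All fibers of $\pi$ then have the same size. The fiber over $z$ consists of $z$ and one node for each pocket containing $z$. So every node lies in equally many pockets. There are no pockets exactly when $C_v=\{v\}$ for all $v$, and by (3) this is equivalent to $H=G$.

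Conversely, suppose that $\pi$ satisfies (i) and (ii). Fix $v\in V$, and let $\tilde C$ consist of $v$ and the components of $\tilde H-V$ adjacent to it. By (i), the boundary of $\tilde C$ is $ne(v)$. By (ii), $\pi(\tilde C)\cap B_t(v)=\{v\}$. Thus $\pi(\tilde C)$ is connected and avoids $ne(v)$. Because edges both project and lift, its boundary in $H$ is $ne(v)$. Hence $\pi(\tilde C)=C_v$, and (2) and (3) follow. □

By Lemma 2.4, the theorem applies to every CMS for balls of radius at least 2. In example (1), $\tilde H$ is the 18-cycle that wraps twice round $H$, and $V$ consists of its alternate nodes.

## 4 Model structures that are determined by their balls

The covering lets us carry a pocket along an edge of $G$.

**Lemma 4.1.** *Suppose that $H$ agrees with $G$ to order $t\ge2$. Let $vv'$ be an edge of $G$, and let $D$ be a pocket containing $v$. Then there are a pocket $D'$ containing $v'$ and a walk in $G$ from $bd_H(D)$ to $bd_H(D')$, all of whose nodes are at distance more than $t$ from both $v$ and $v'$.*

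**Proof:** We use the covering constructed in Theorem 3.2. It has a path from $v$ to $v'$ with no interior node in $V$. Let $P$ be the projection of this path. By (ii), the interior nodes of $P$ are at distance more than $t$ from both $v$ and $v'$.

Let $\hat P$ be the lift of $P$ that starts at $(v,D)$. The lift starting at $v$ ends at $v'$, so $\hat P$ ends at another node $(v',D')$ of that fiber.

If $\hat P$ avoids $V$, then $D'=D$ contains both $v$ and $v'$. By Lemma 3.1, any single node of $bd_H(D)$ is a walk of the required kind. Otherwise, the visits of $\hat P$ to $V$ form a walk in $\tilde H_V=G$ from $bd_H(D)$ to $bd_H(D')$. These nodes are fixed by $\pi$, so they are interior nodes of $P$. □

In the next proof, the node $v$ pursues the boundary of a pocket containing it. The pursuit follows the path construction of Gyárfás (1987).

**Theorem 4.2.** *Let $t\ge2$, and suppose that $G$ has no chordless cycle longer than $2t+2$. If $H$ agrees with $G$ to order $t$, then $H=G$.*

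**Proof:** Suppose that $H\ne G$. By Theorem 3.2, every node lies in a pocket. Put $T_{-1}=V$. For every $j\ge0$ we shall construct a node $v_j$, a pocket $D_j$ containing $v_j$, and a set $T_j$ such that

- (α) $v_0,\dots,v_j$ is a chordless path in $G$;
- (β) $T_j$ is a component of the subgraph of $G$ induced on $T_{j-1}\setminus B_1(v_j)$, and $T_j\ne T_{j-1}$;
- (γ) $T_j$ meets $bd_H(D_j)$.

The sets $T_j$ then decrease strictly forever, which is impossible.

To start, choose any $v_0$ and any pocket $D_0$ containing it. By Lemma 3.1, $bd_H(D_0)$ is nonempty and avoids $B_1(v_0)$. Let $T_0$ be a component of $G-B_1(v_0)$ that meets it.

Suppose that stage $j$ has been reached. By (β), $T_j$ is a component of $G-\bigcup_{i\le j}B_1(v_i)$. In particular, none of $v_0,\dots,v_j$ has a neighbor in $T_j$.

*Extending the path.* The set $T_j$ is a nonempty proper subset of the connected set $T_{j-1}$. So we can choose $v_{j+1}\in T_{j-1}\cap bd_G(T_j)$. By (β), this node is adjacent to $v_j$ and lies outside $B_1(v_i)$ for $i<j$. Thus (α) holds at stage $j+1$.

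*Every node $s\in bd_G(T_j)$ is within distance $t$ of $v_j$ or of $v_{j+1}$.* We may assume that $s\notin B_1(v_j)\cup B_1(v_{j+1})$. Let $i<j$ be the largest index such that $s$ is adjacent to $v_i$. Then $s,v_i,\dots,v_{j+1}$ is a chordless path. A shortest path from $v_{j+1}$ to $s$ with interior in $T_j$ closes it into a chordless cycle, whose length is at most $2t+2$. Deleting the edge $v_jv_{j+1}$ from this cycle leaves a path through $s$ of length at most $2t+1$. This proves the claim.

*Moving the pocket.* Apply Lemma 4.1 to the edge $v_jv_{j+1}$ and the pocket $D_j$. We obtain a pocket $D_{j+1}$ and a walk, which avoids $bd_G(T_j)$ by the claim. The walk starts in the complete set $bd_H(D_j)$, so by (γ) it starts in $T_j\cup bd_G(T_j)$. It therefore lies entirely in $T_j$.

Its last node belongs to $bd_H(D_{j+1})$ and to $T_j\setminus B_1(v_{j+1})$. Let $T_{j+1}$ be the component of the latter set that contains this node. Since $v_{j+1}$ has a neighbor in $T_j$, we have $T_{j+1}\ne T_j$. Thus (β) and (γ) hold at stage $j+1$. □

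We can now state the main result. Put

$$h(1)=3,\qquad h(R)=4R\quad(R\ge2).$$

**Theorem 4.3.** *Let $R\ge1$.*

*(i) Every connected graph with no chordless cycle longer than $h(R)$ is $R$-determined.*

*(ii) No cycle longer than $h(R)$ is $R$-determined.*

*Hence all connected induced subgraphs of a graph are $R$-determined if and only if the graph has no chordless cycle longer than $h(R)$. For $R=1$, this property characterizes the decomposable graphs.*

**Proof:** For (i), combine Lemma 2.4 with Theorem 4.2. Take $t=2R-1$ if $R\ge2$, and $t=2$ if $R=1$.

For (ii), let $G$ be the cycle $0,1,\dots,n-1$. The Markovian subgraph of a cycle on three or more nodes is the cycle through these nodes in the inherited cyclic order. If $R=1$ and $n\ge4$, all the marginal structures are triangles, so the complete graph is another CMS.

Let $R\ge2$ and $n>4R$. Put $m=\lceil n/2\rceil$, and let $H$ be the cycle

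$$0,\ m,\ 1,\ m+1,\ 2,\ m+2,\ \dots$$

Passing from $i$ to $i+1$ modulo $n$ moves us forward along $H$. If $n$ is odd, each such step has length 2. If $n$ is even, one step has length 3, one has length 1, and the others have length 2.

So $2R$ consecutive steps have total length $4R$ for odd $n$, and at most $4R+1$ for even $n$. In both cases the total is less than $n$. Every ball of $G$ therefore has the same cyclic order in $H$ as in $G$, and $H$ is a CMS. It contains the edge from $0$ to $m$, which is not in $G$. □

Induced subgraphs are the structures obtained by conditioning. So Theorem 4.3 identifies exactly the graphs for which uniqueness survives all conditioning. An individual graph may be determined despite having long chordless cycles. The following theorem gives a large class of such graphs, including the hypercubes of dimension at least 3.

**Theorem 4.4.** *Every 3-connected graph without triangles is 2-determined.*

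**Proof:** See Appendix B. □

## 5 Marginal models with a common variable

Fix a node $\rho$ and add it to every ball of radius 2. By Lemma 2.2, $\rho$ lies in no pocket of any CMS. Theorem 3.2 then shows that these sets determine $G$, whatever the connected graph $G$ may be. We now show that much smaller sets suffice.

Order $V$ by a breadth-first search of $G$ from $\rho$. For $v\ne\rho$, let $p(v)$ be the earliest neighbor of $v$. Then $p(v)<v$, and $p(u)<p(v)$ implies $u<v$. Put $A_\rho=B_1(\rho)$ and

$$A_v=B_1(v)\cup\{\rho\}\cup\{u\ne\rho: p(u)=p(v)\}\qquad(v\ne\rho).$$

If $G$ has maximum degree $\Delta$, the last two terms add at most $\Delta-1$ nodes to $B_1(v)$. Hence $|A_v|\le2\Delta$.

**Theorem 5.1.** *For every connected graph $G$ and every node $\rho$, the collection $\{A_v:v\in V\}$ determines $G$.*

**Proof:** Let $H$ be a CMS. By Lemma 2.2, condition (3) holds and $C_v\cap A_v=\{v\}$ for all $v$. Call a node $y$ *exposed* if $y\notin C_v$ for all $v\ne y$. The node $\rho$ is exposed, since it belongs to every $A_v$.

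Let $y$ be exposed, and let $u$ be an $H$-neighbor of $y$. Then $y\in C_u\cup ne(u)$, so $y\in ne(u)$. It follows that $C_y=\{y\}$, and that $y$ has the same neighbors in both graphs. It thus suffices to show that all nodes are exposed.

Suppose that $z$ is the earliest node that is not exposed, say $z\in C_v$ with $v\ne z$. Since $C_v\ne\{v\}$, the node $v$ is not exposed either, and so $v>z$.

The node $y=p(z)$ is exposed, so $yz$ is an edge of $H$. Hence $y\in C_v\cup ne(v)$. As $y$ is exposed and differs from $v$, we get $y\in ne(v)$, and therefore $p(v)\le p(z)$. Strict inequality would give $v<z$. So $p(v)=p(z)$ and $z\in A_v$, which contradicts $C_v\cap A_v=\{v\}$. □

Let $\mu_r(G)$ be the least number of sets of size at most $r$ that determine $G$. Put $\mu_r(G)=\infty$ if there is no such collection.

**Theorem 5.2.** *(i) If $G$ is connected, has maximum degree $\Delta$, and $r\ge2\Delta$, then*

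$$\mu_r(G)\le\lceil4\Delta n/r\rceil.$$

*(ii) For every $\Delta\ge3$ and all sufficiently large even $n$, there is a connected $\Delta$-regular graph $G$ on $n$ nodes such that*

$$\mu_r(G)\ge\frac{\Delta n}{48r}\qquad\text{for all } r\le n/10.$$

**Proof:** For (i), divide the sets $A_v$ into groups of at most $\lfloor r/(2\Delta)\rfloor$ and take the union of each group. The unions determine $G$ by Lemma 2.1 and Theorem 5.1. The bound follows from $\lfloor r/(2\Delta)\rfloor\ge r/(4\Delta)$.

In (ii), the case $\Delta\le48$ follows because the sets must cover $V$. Let $\Delta>48$. By Friedman (2008), for all large even $n$ there is a connected $\Delta$-regular graph $G$ whose adjacency eigenvalues other than $\Delta$ have absolute value at most $2\sqrt\Delta$. In this graph, disjoint sets $X,Y$ with no edge between them satisfy the separation inequality [Haemers (1995)]

$$|X|\,|Y|\le\frac4\Delta\,(n-|X|)(n-|Y|). \tag{5}$$

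Let $|A|\le r\le n/10$. Then $G-A$ has a component $K$ with at least $n/3$ nodes. Otherwise, collect components until their union $X$ first has at least $n/4$ nodes. The remaining components form a set $Y$ with more than $9n/10-7n/12>n/4$ nodes. Then (5) gives $1/9\le4/\Delta$, which is false.

Put $X_A=V\setminus(K\cup bd_G(K))$. Since $n-|K|\le|X_A|+r$, inequality (5) applied to $X_A$ and $K$ gives

$$|X_A|\le\frac{12}{\Delta}(|X_A|+r),\qquad\text{and hence}\qquad |X_A|\le\frac{16r}{\Delta}.$$

Adding an edge between two nodes of $K\cup bd_G(K)$ does not change $G_A$. So if $\mathcal V$ determines $G$, the nodes outside $\bigcup_{A\in\mathcal V}X_A$ are pairwise adjacent in $G$. There are at most $\Delta+1$ of them. For large $n$ we conclude that

$$|\mathcal V|\cdot\frac{16r}{\Delta}\ge n-\Delta-1\ge\frac n3.\qquad\square$$

The requirement $r\ge2\Delta$ is within a factor of two of what is necessary. In a $\Delta$-connected graph, every marginal structure on at most $\Delta+1$ nodes is complete.

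## 6 Illustration with lattice models

Winding is not confined to cycles. Fix $R\ge2$ and an odd integer $m\ge4R+3$, and let $V=\mathbb Z_m^2$. Let $H$ be the four-neighbor lattice, in which neighbors differ by $(\pm1,0)$ or $(0,\pm1)$.

Let $G$ join two nodes when they have a common neighbor in $H$. Neighbors in $G$ then differ by $(\pm1,\pm1)$, $(\pm2,0)$ or $(0,\pm2)$. Since $m$ is odd, the map $(i,j)\mapsto(i+j,i-j)$ is a bijection of $V$. It identifies the usual eight-neighbor lattice with $G$. The graphs $G$ and $H$ have no common edge.

We claim that $H$ is a CMS for the balls of radius $R$ of $G$. By translation it suffices to consider $B=B_R(0)$. With coordinates of least absolute value,

$$B=\{(a,b):\ |a|+|b|\le2R,\ a+b\text{ even}\}.$$

Call the nodes with $|a|+|b|=2R$ the *rim* of $B$.

In the eight-neighbor coordinates, $B$ is a square. Its complement is connected in $G$ and has the rim as its boundary. So two nodes of $B$ are adjacent in $G_B$ exactly when they have a common $H$-neighbor or both lie on the rim.

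In $H$, no two nodes of $B$ are adjacent. Each node with $|a|+|b|<2R$ and $a+b$ odd is by itself a component of $H-B$. The nodes with $|a|+|b|>2R$ form one further component. Indeed, from any of them we can increase $|a|$ until we reach the two adjacent columns $|a|=(m-1)/2$, which avoid $B$. The boundary of this component is the rim. So $H_B$ has the same description as $G_B$, and the claim follows.

Thus the eight-neighbor lattice on an odd torus is not $R$-determined, even when $R$ is almost a quarter of its side. It is 4-connected, so Theorem 4.4 fails if triangles are allowed. The four-neighbor lattice, on the other hand, is determined by its own balls of radius 2, by Theorem 4.4. With one common variable, marginals of at most 16 variables determine the eight-neighbor lattice too, by Theorem 5.1.

## 7 Further discussion and conclusion

Suppose that a distribution $P$ is faithful to some unknown undirected graph $H$, so that its conditional independences are exactly the separations in $H$. The independence graph of each marginal $P_A$ is then $H_A$. This corresponds to the Markovian assumption in Section 7 of Kim (2004). Faithfulness is automatic for strictly positive densities that are multivariate totally positive of order two [Fallat et al. (2017)], such as ferromagnetic Ising models.

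If the independence graph of $P_A$ is $G_A$ for every $A$ in a determining collection, then $H=G$. Small marginals thus certify the whole model, including the absence of edges between variables that were never observed together. Neither sparsity nor decomposability of $H$ is assumed. Some assumption on $P$ is needed, since a covariance of a nonsingular normal distribution that occurs in no marginal can be perturbed freely.

Section 6 shows what can go wrong when the collection is not determining. A ferromagnetic model on the four-neighbor lattice has exactly the local independence graphs predicted by the eight-neighbor hypothesis, although every edge of that hypothesis is wrong.

Our conditions refer only to a candidate graph. They can be used before sampling, to design a study that confirms a proposed structure. They can also be used after any combination algorithm has returned one CMS, to show that there is no other. They do not tell us how to find the candidate, and we have not treated sampling error. We also leave open the complexity of deciding whether an individual graph outside the classes of Theorems 4.3 and 4.4 is $R$-determined.

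## Appendix A: Graphical terminology

All graphs are finite, simple and undirected. The graph $H-A$ is obtained by deleting the nodes of $A$, and components are identified with their node sets. The *boundary* $bd_H(A)$ is the set of nodes outside $A$ with an $H$-neighbor in $A$. A walk may consist of a single node.

A path or cycle is *chordless* if it is an induced subgraph. A graph is *decomposable* if it has no chordless cycle longer than 3. It is *$k$-connected* if it has more than $k$ nodes and stays connected when fewer than $k$ are deleted. A *separating pair* is a pair of nodes whose deletion disconnects the graph.

A *block* is a maximal connected subgraph with no cut node of its own. A connected graph with a cut node has an *end block*, that is, a block containing exactly one cut node of the graph.

A *covering map* $\pi:\tilde H\to H$ is a surjection of node sets that maps the neighbors of each node $x$ bijectively onto the neighbors of $\pi(x)$. The sets $\pi^{-1}(v)$ are its *fibers*. A walk in $H$ has a unique lift starting at each node of the fiber over its first node, and distinct lifts end at distinct nodes. If $H$ is connected, all fibers therefore have the same size, called the number of *sheets*.

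## Appendix B: Proof of Theorem 4.4

Let $H$ be a CMS for the balls of radius 2. By Lemma 2.4, it agrees with $G$ to order 3, and by Theorem 3.2 it is connected. Since $G$ has no triangle, Lemma 3.1 shows that every pocket has at most two boundary nodes.

Fix a node $z$. For each $w\in ne(z)$, choose an $H$-neighbor $f(w)$ of $z$ as follows. If $zw$ is an edge of $H$, put $f(w)=w$. Otherwise, by (3), some pocket of $z$ has boundary $\{z,w\}$, and we choose $f(w)$ in that pocket. The pockets of $z$ are disjoint and avoid $B_1(z)$, so $f$ is injective. Hence every node has degree at least 3 in $H$. We also have the following fact.

(∗) *If $D$ is a pocket of $z$, then $bd_H(D)$ separates two $H$-neighbors of $z$.*

Indeed, one such neighbor lies in $D$. For $w\in ne(z)\setminus bd_H(D)$, the neighbor $f(w)$ lies outside $D\cup bd_H(D)$.

If $H$ has a cut node, let $L$ be an end block and $x$ the cut node in it. Otherwise let $L=H$ and choose $x$ arbitrarily. Let $W$ be the node set of $L$. The nodes of $W\setminus\{x\}$ have all their $H$-neighbors in $W$, so $L$ has at least four nodes and is 2-connected.

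By (∗), a node of $W\setminus\{x\}$ that has a pocket belongs to a separating pair of $L$. We obtain:

(∗∗) *A node of $W\setminus\{x\}$ that belongs to no separating pair of $L$ has the same neighbors in $G$ as in $H$.*

Suppose first that $L$ has no separating pair. Then $bd_G(W\setminus\{x\})=\{x\}$ by (∗∗). Since $G$ is 3-connected, $W=V$. All nodes except possibly $x$ have the same neighbors in both graphs, so $H=G$.

It remains to exclude the case that $L$ has a separating pair. From now on, boundaries without a subscript are taken in $L$. Call a nonempty set $F\subseteq W\setminus\{x\}$ a *fragment* if $|bd(F)|\le2$ and $F\cup bd(F)\ne W$. A fragment exists, because deleting a separating pair leaves a component that avoids $x$.

Choose a minimal fragment $F$. By 2-connectedness, $bd(F)=\{a,b\}$ has exactly two nodes, and by the degree bound, $|F|\ge2$. Put $F'=W\setminus(F\cup\{a,b\})$. Every component of $F'$ is adjacent to both $a$ and $b$.

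We claim that no $z\in F$ belongs to a separating pair $\{z,z'\}$. Suppose that one does. Partition $W\setminus\{z,z'\}$ into nonempty sets $X,Y$ with no edge between them.

*Case 1: $z'\notin F'$.* The set $(F'\cup\{a,b\})\setminus\{z'\}$ is connected, so we may assume that it lies in $Y$. Then $X\subseteq F\setminus\{z\}$ is a smaller fragment, a contradiction.

*Case 2: $z'\in F'$.* Since $|F|\ge2$, we may assume that $X\cap F\ne\emptyset$. We have

$$bd(X\cap F)\subseteq\{z\}\cup(X\cap\{a,b\}).$$

The minimality of $F$ forces $a,b\in X$. Then $bd(Y\cap F)\subseteq\{z\}$ and $bd(Y\cap F')\subseteq\{z'\}$. One of $Y\cap F$ and $Y\cap F'$ is nonempty, and a single node separates it from $a$. This contradicts the 2-connectedness of $L$.

The claim and (∗∗) give $bd_G(F)=\{a,b\}$. So two nodes separate $F$ from $F'$ in $G$, which contradicts the 3-connectedness of $G$. □
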